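# A Sharp Communication Threshold for Federated Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In the federated linear contextual bandit model of Huang, Wu, Yang and Shen, $M$ clients with private $d$-dimensional features play $K$ arms for $T$ rounds. Collaboration lowers their total regret from order $M\sqrt{KT}$ to about $\sqrt{dKMT}$, and it was left open how little communication suffices for this. For disjoint parameters, many clients and long horizons, we determine the answer including its leading constant: $\frac12MK(d-1)\log_2T$ bits. With any fixed fraction less, every protocol has regret of the same order as isolated clients, even if the server knows the true parameters. With a vanishing fraction more, a variant of phased elimination is near-optimal. The lower bound also shows that each bit of feature information withheld from the server must be replaced by a downloaded bit. For shared parameters we prove a lower bound of $(\frac12-o(1))M(d-2)\log_2T$ bits.

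## 1 Introduction

Federated bandit algorithms let many clients learn from one another while their data stay local. Three requirements shape their design.

- **Heterogeneity.** The best arm differs from client to client.
- **Communication.** Each link to the server should carry few bits.
- **Privacy.** A client's features are initially known only to that client.

Huang et al. (2021) combined these requirements in a model where client $i$ earns mean reward $x_{i,a}^\top\theta_a$ from arm $a$. Their algorithm Fed-PE has near-optimal regret and exchanges $O(Md^2K\log T)$ scalars. They closed with two questions. Can communication be reduced without harming regret? Can clients avoid disclosing the directions of their features?

One might expect large savings. A client only needs the name of a good arm, which takes $\log_2K$ bits. It can also estimate its own mean rewards to accuracy about $\sqrt{K/T}$ without help. We show that improving on what it can do alone is nevertheless as expensive as uploading all its feature directions at precision $T^{-1/2}$. The total cost of that upload is
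$$\mathsf C^\star:=\tfrac12\,MK(d-1)\log_2T .$$

**Main contributions.** First, we prove a lower bound for all interactive randomized protocols. For long horizons, an expected budget of $(1-\eta)\mathsf C^\star$ bits forces regret $\Omega(\eta^3M\sqrt{KT})$. Regret $O(M\sqrt{KT})$ needs no communication at all (Audibert and Bubeck, 2009).

Second, we give a protocol, Mod-PE, with regret $O(\sqrt{dKMT\log(MK)})$ that uses $(1+o(1))\mathsf C^\star$ bits. To first order, any asymptotic gain from collaboration therefore costs as much as nearly the whole gain.

Third, we show that the lower bound survives when uploads are charged only for what they reveal about the features.

Finally, we extend the lower bound to shared parameters, where it has the right order for bounded $K$.

**Notations.** We write $\|x\|_V=\sqrt{x^\top Vx}$, and $V^\dagger$ is the pseudo-inverse of $V$. Mutual information is measured in bits. All constants hidden in $O(\cdot)$ are absolute.

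## 2 Related Works

**Communication in distributed bandits.** For identical $K$-armed bandits, Wang et al. (2020) show that $\Omega(M)$ communication is necessary and that $O(M\log(MK))$ numbers suffice. Amani et al. (2023) prove an $\Omega(Md)$-bit lower bound for stochastic contexts. Salgia and Zhao (2023) give bounds of order $d\log T$ bits per agent when all agents act on the unit ball. There, merely naming a good action takes that many bits. To our knowledge, no earlier lower bound for the present model grows with $MKd$ or with $T$. Table 1 compares the results.

**Two-party communication.** Hatami et al. (2022) and Ahmed et al. (2024) show that the cost of deciding whether a point lies in a halfplane is linear in the bit precision. Our hard distribution is a continuous, higher-dimensional relative of theirs. The closest technique is that of Ghadiri et al. (2024). They combine Fourier analysis, information complexity and a direct sum to bound the cost of testing near-orthogonality, and apply this to distributed regression. They pass from discrepancy to information by the theorem of Braverman and Weinstein (2016), which loses a constant factor. Sherstov (2026, Appendix C) gives a spectral version with explicit constants for Boolean functions. We need the exact constant for strongly correlated inputs, and prove the required inequality directly. Our direct sum step follows Bar-Yossef et al. (2004) and Barak et al. (2013).

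**Algorithmic ingredients.** Mod-PE is assembled from known tools:

- the multi-client G-optimal design (Huang et al., 2021);
- a silent burn-in (Wang et al., 2020);
- barycentric spanners (Awerbuch and Kleinberg, 2008);
- randomized modular quantization (Mayekar et al., 2021);
- doubly exponential batch grids (Gao et al., 2019);
- the charging of failures at the scale of the surviving gaps (Auer and Ortner, 2010; Wang, 2026).

*Table 1: Regret and communication. The $o(1)$ terms refer to the regime of Corollary 1(1).*

| Model | Result | Regret | Communication |
|---|---|---|---|
| Identical arms | Lower bound (Wang et al.) | $o(M\sqrt{KT})$ | $\Omega(M)$ |
| Stochastic contexts | Lower bound (Amani et al.) | $o(M\sqrt{dT})$ | $\Omega(Md)$ bits |
| Disjoint | Fed-PE (Huang et al.) | $O(\sqrt{dKMT\log(KMT)})$ | $O(Md^2K\log T)$ scalars |
| Disjoint | Mod-PE (Theorem 1) | $O(\sqrt{dKMT\log(MK)})$ | $(1+o(1))\mathsf C^\star$ bits |
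| Disjoint | Lower bound (Theorem 2) | $o(M\sqrt{KT})$ | $(1-o(1))\mathsf C^\star$ bits |
| Shared | Lower bound (Theorem 3) | $o(M\sqrt T)$ | $(\frac12-o(1))M(d-2)\log_2T$ bits |

## 3 Problem Formulation

**Clients and rewards.** In round $t\in[T]$, client $i\in[M]$ chooses $a_{i,t}\in[K]$ and observes $r_{i,a_{i,t}}$ plus noise, where $r_{i,a}=x_{i,a}^\top\theta_a$. The vectors $\theta_a\in\mathbb R^d$ are unknown. Only client $i$ is given $x_i=(x_{i,a})_a$. In the *disjoint* case the $\theta_a$ are unrelated, and in the *shared* case they are equal. Throughout, $d,K\ge2$.

**Assumption 1.** For all $i$ and $a$, $\|\theta_a\|\le1$ and $\frac12\le\|x_{i,a}\|\le1$. The noise variables are independent, centered and 1-subgaussian.

**Communication model.** Between rounds, each client and the server may exchange finitely many bits, with any amount of interaction. Private randomness and public randomness $\mathcal U$ are free. As in Huang et al., a broadcast is charged once per recipient. We count bits because one real scalar can encode arbitrarily many.

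On each link, $\mathcal U$ and the earlier bits on that link determine whether there is a next bit, who sends it, and when. A party that wants to choose when to speak must therefore pay to announce the time. Without such a convention, timing would carry $\log_2T$ uncharged bits per message. We write $\Pi_i$ for the transcript of link $i$.

**Objective.** The *regret* of a protocol is the supremum, over instances satisfying Assumption 1, of
$$\mathbb E\sum_{i=1}^M\sum_{t=1}^T\Big(\max_a r_{i,a}-r_{i,a_{i,t}}\Big).$$
Its *cost* $\mathsf C$ is the supremum of $\mathbb E\sum_i|\Pi_i|$.

## 4 The Threshold: Disjoint Parameter Case

### 4.1 Challenges

A lower bound cannot come from counting what a client must learn, since that is only the name of an arm. The difficulty lies in computing it. When the means nearly tie, the best arm depends on low-order digits of $x_{i,a}^\top\theta_a$, and the two factors sit at opposite ends of a link. We must show that neither interaction nor the client's own rewards make these digits cheaper.

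The upper bound has no slack. Sending the directions already takes $\mathsf C^\star$ bits. One more full-precision number per client and arm would turn $d-1$ into $d$. Almost every later message must therefore omit its leading digits.

### 4.2 Modular Phased Elimination (Mod-PE)

Let $e_{i,a}=x_{i,a}/\|x_{i,a}\|$ and $\rho_{i,a}=e_{i,a}^\top\theta_a$. Set
$$\Gamma=\ln(2KM^3),\qquad \beta=\sqrt{10\Gamma},\qquad \gamma=(MT)^{-1/2},$$
$$m_p=M^{(2/3)^p},\qquad \tau_p=\Big\lceil\frac{T}{Km_p}\Big\rceil,\qquad g_p=(M\tau_p)^{-1/2},$$
$$q_k=\lceil2^{-k}\tau_0\rceil,\qquad w_k=\sqrt{2(\Gamma+k)/q_k}.$$
Let $P$ be the first index with $m_P\le2$.

Client $i$ keeps an active set $\mathcal A_i$, initially $[K]$, and only pulls active arms. For each active arm, the client and the server each keep a *reference* value for $\rho_{i,a}$.

To *send $v\in g\mathbb Z$ with radius $u$*, the sender transmits $v/g$ modulo $2\lceil u/g\rceil+1$. The receiver takes the consistent grid point nearest to its own reference. This uses $O(\log(2+u/g))$ bits, and it recovers $v$ whenever that reference is within $u$ of $v$.

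**Algorithm 1 (Mod-PE).** Stop as soon as $T$ rounds have been played.

*Local stage ($K\tau_0$ rounds).* For $k=\lceil\log_2\tau_0\rceil,\dots,1,0$, each client brings every active arm to $q_k$ samples. It then drops the arms whose empirical mean is more than $2w_k$ below the best active one. Call this *checkpoint $k$*. Spare rounds go to any active arm.

*Setup.*

1. Client $i$ sends $\mathcal A_i$. For each active arm it sends a point $\tilde e_{i,a}$ from a fixed $\gamma$-net of the unit sphere, with $\|\tilde e_{i,a}-e_{i,a}\|\le\gamma$. Its reference is the empirical mean at checkpoint 0, divided by $\|x_{i,a}\|$ and clipped to $[-1,1]$.
2. For each arm $a$, the server chooses, among the vectors $\tilde e_{i,a}$, a basis of their span with maximum volume. It tells each client which of its vectors were chosen. The owners send their references in full, rounded to $w_0\mathbb Z$.
3. The server expands each $\tilde e_{i,a}$ in this basis. It takes the same combination of the received values as its reference. Both sides set $u_i^0=4dw_0$.

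*Phase $p=0,\dots,P$ ($2K\tau_p$ rounds).*

1. The server computes the design $\pi$ of Lemma 1 for the active vectors $\tilde e_{i,a}$. It sends $k_{i,a}=\lfloor K\pi_{i,a}\rfloor+1$ in unary. Client $i$ pulls each active arm $f_{i,a}=k_{i,a}\tau_p$ times. Spare rounds go to any active arm.
2. The client averages these $f_{i,a}$ rewards and divides by $\|x_{i,a}\|$. It rounds the result, without bias, to one of the two neighbouring points of $f_{i,a}^{-1/2}\mathbb Z$. It sends this value $\bar\rho_{i,a}$ with radius $u_i^p+\beta f_{i,a}^{-1/2}$.
3. With sums over the clients for which $a$ is active, the server computes
$$V_a=\sum_jf_{j,a}\tilde e_{j,a}\tilde e_{j,a}^\top,\qquad\hat\theta_a=V_a^\dagger\sum_jf_{j,a}\bar\rho_{j,a}\tilde e_{j,a},\qquad\sigma_i=\max_{a\in\mathcal A_i}\|\tilde e_{i,a}\|_{V_a^\dagger}.$$
Let $u_i^{p+1}$ be $(\beta+1)\sigma_i+2g_p$ rounded up to $g_p\mathbb Z$. Let $c_{i,a}$ be $\tilde e_{i,a}^\top\hat\theta_a$ rounded to $g_p\mathbb Z$. The server sends the integer $u_i^{p+1}/g_p$ in a prefix code of logarithmic length. It then sends each $c_{i,a}$ with radius $u_i^p+u_i^{p+1}$.
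4. Both sides adopt $c_{i,a}$ as their reference. The client keeps the arms with $\|x_{i,a}\|c_{i,a}\ge\max_{a'\in\mathcal A_i}\|x_{i,a'}\|c_{i,a'}-2u_i^{p+1}$, and reports the new $\mathcal A_i$.

The pulls fit into each phase because $\sum_ak_{i,a}\le2K$. The phases cover the horizon because $2K\tau_P\ge T$. Every message length is determined by earlier messages on the same link.

### 4.3 Theoretical Analysis of Mod-PE

**Theorem 1.** *Let $M\ge d$ and $T\ge MK$. Mod-PE has regret at most $c_1\sqrt{dKMT\log(MK)}$, where $c_1$ is an absolute constant. On every run, the number of bits it uses is at most*
$$\mathsf C^\star+\tfrac12dK\log_2T+O\big(MKd\log(MK)\big).$$

The proof is in Appendix B.

**Remark 1.** The term $\mathsf C^\star$ pays only for the directions. If the server knew them, the part of the cost that depends on $T$ would be $\frac12dK\log_2T$, however many clients there were.

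### 4.4 Lower Bound

**Theorem 2.** *Let $0<\epsilon\le\frac18$ and $0<R\le\epsilon^3M\sqrt{KT}/4$. Every protocol with regret at most $R$ satisfies*
$$\mathsf C\ \ge\ (1-5\epsilon)\,MK(d-1)\log_2\frac{\epsilon^5MT}{10^8\,dR}.$$
*This holds for standard Gaussian noise, even if the server is given $\theta_1,\dots,\theta_K$.*

**Corollary 1 (Sharp threshold).** *Consider a sequence of problems with $d\log(MK)=o(M)$, and regret targets $R$ with*
$$c_1\sqrt{dKMT\log(MK)}\le R=o(M\sqrt{KT}).$$
*Let $\mathsf C(R)$ be the infimum of the cost over protocols with regret at most $R$.*

1. *If $\log(MK)=o(\log T)$, then $\mathsf C(R)=(1+o(1))\mathsf C^\star$.*
2. *If $T\ge(MK)^3$, then $\mathsf C(R)=\Theta(MKd\log T)$.*

**Remark 2.** In scalars of $\Theta(\log T)$ bits, the optimal cost is $\Theta(MKd)$. The bound $O(Md^2K\log T)$ for Fed-PE can thus be improved by a factor of order $d\log T$ and no further. Huang et al. note in their Appendix D that $O(MK)$ scalars per phase suffice once the server has the directions. Theorem 2 shows that the cost of that initial upload cannot be avoided.

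For the privacy question, let $\mathsf D$ be the worst-case expected number of downloaded bits. With $\theta=(\theta_a)_a$ and $r_i=(r_{i,a})_a$, define the *leakage*
$$\mathsf L=\sup\ \sum_{i=1}^MI(x_i;\Pi_i\mid\theta,r_i,\mathcal U),$$
where the supremum is over priors on instances. It counts only what the transcripts reveal beyond the parameters and the clients' mean rewards.

**Corollary 2 (Reveal or download).** *Theorem 2 holds with $\mathsf L+\mathsf D$ in place of $\mathsf C$, however many bits are uploaded.*

**Remark 3.** In the regime of Corollary 1(1), perturbing the uploaded directions can push the leakage below $\mathsf C^\star$ only if downloads make up the difference, up to $o(\mathsf C^\star)$.

The proof of Theorem 2 uses random features under which most clients have $K$ exactly tied arms. Each remaining client has one arm shifted slightly up or down. A client with small regret must check nearly every arm for a shift. Each check exchanges about $\frac12(d-1)\log_2T$ bits of information, even when it finds nothing. Appendix C gives the proof and derives both corollaries.

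## 5 The Lower Bound: Shared Parameter Case

The construction adapts to a shared parameter at the price of one more dimension.

**Theorem 3.** *Let $d\ge3$, $0<\epsilon\le\frac18$ and $0<R\le\epsilon^3M\sqrt T/4$. Every protocol for the shared case with regret at most $R$ satisfies*
$$\mathsf C\ \ge\ (1-5\epsilon)\,M(d-2)\log_2\frac{\epsilon^5MT}{10^8\,dR}.$$

The proof is in Appendix D.

**Remark 4.** Mod-PE runs unchanged on shared instances. For bounded $K$ and $d\ge3$, under the assumptions of Corollary 1(2), the optimal cost in the shared case is therefore $\Theta(Md\log T)$. We do not determine its leading constant or its dependence on large $K$.

## 6 Discussion and Conclusion

With disjoint parameters and private features, collaboration starts to improve the order of the regret at $\frac12MK(d-1)\log_2T$ bits. To first order, the same budget already gives near-optimal regret. The cost comes from evaluating the model at the clients' features, since it persists when the server has nothing left to learn.

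Two questions remain. When $\log(MK)$ is comparable to $\log T$, our bounds match only up to a constant factor. Also, our hard instances give each client unrelated features for different arms. If a client uses one feature vector for all arms, the upload is $K$ times cheaper, and we do not know the exact threshold.

## Appendix A: Preliminaries

**Lemma 1 (Huang et al., 2021, Lemma 6).** *Let unit vectors $\tilde e_{i,a}\in\mathbb R^d$ be given for $a$ in nonempty sets $\mathcal A_i\subseteq[K]$. There are probability vectors $(\pi_{i,a})_{a\in\mathcal A_i}$ such that each $U_a=\sum_i\pi_{i,a}\tilde e_{i,a}\tilde e_{i,a}^\top$ has range $\operatorname{span}\{\tilde e_{i,a}\}_i$, and*
$$\sum_i\max_{a\in\mathcal A_i}\|\tilde e_{i,a}\|_{U_a^\dagger}^2\le dK.$$

We also use two standard facts about a protocol between Alice, with input $X$, and Bob, with input $Y$ (Bar-Yossef et al., 2004; Barak et al., 2013). Let $\Pi$ be its transcript.

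**Rectangle property.** Fix the public coins. Then $\mathbb P(\Pi=\xi\mid x,y)=A_\xi(x)B_\xi(y)$, where each factor is the probability that one party's private coins are consistent with $\xi$. If Alice outputs $F\in[0,1]$, then
$$\mathbb E[F\mathbb 1\{\Pi=\xi\}\mid x,y]=A^F_\xi(x)B_\xi(y),\qquad0\le A^F_\xi\le A_\xi .$$

**Information and communication.** For any input distribution, $I(X;\Pi\mid Y,\mathcal U)$ is at most the expected number of bits Alice sends. Likewise, $I(Y;\Pi\mid X,\mathcal U)$ is at most the expected number Bob sends. Their sum is the *information cost*.

## Appendix B: Proof of Theorem 1

Since $T\ge MK$, we have $T/(Km_p)\le\tau_p\le2T/(Km_p)$ and $\tau_p\le T$. In particular, $\gamma\le g_p$ and $\gamma\le w_0$.

In step 3 of a phase, $V_a\succeq K\tau_pU_a$, and the two matrices have the same range. Lemma 1 gives $\sum_i\sigma_i^2\le d/\tau_p$. By Cauchy–Schwarz, on every run,
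$$\sum_iu_i^{p+1}=O\Big(\sqrt{\Gamma dM/\tau_p}\Big).\tag{1}$$

### B.1 The Bad Event

Checkpoint $k$ *fails* for a client if the empirical mean of some active arm is off by more than $w_k$. By the Azuma–Hoeffding inequality, this has probability at most $2Ke^{-\Gamma-k}=M^{-3}e^{-k}$.

Condition on the history before a completed phase. The errors $\bar\rho_{j,a}-\rho_{j,a}$ are then independent and centered. They are subgaussian with variance proxy $4/f_{j,a}+1/(4f_{j,a})\le5/f_{j,a}$. Hence
$$Z_{i,a}=\sum_jf_{j,a}\,\tilde e_{i,a}^\top V_a^\dagger\tilde e_{j,a}\,(\bar\rho_{j,a}-\rho_{j,a})$$
has variance proxy at most $5\sigma_i^2$. Here $\bar\rho_{j,a}$ is the value held by the sender.

The phase *fails* if $|\bar\rho_{i,a}-\rho_{i,a}|>\beta f_{i,a}^{-1/2}$ or $|Z_{i,a}|>\beta\sigma_i$ for some active pair. This has probability at most $4MKe^{-\Gamma}=2M^{-2}$. The *bad event*, that some checkpoint or phase fails, therefore has probability at most $(2P+4)M^{-2}=O(1/M)$.

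**Lemma 2.** *Outside the bad event, all messages are decoded correctly. Moreover, at the start of phase $p$, both references for each active pair $(i,a)$ are within $u_i^p$ of $\rho_{i,a}$.*

*Proof.* At setup, the client's error is at most $2w_0$. The basis has maximum volume, so by Cramer's rule all expansion coefficients lie in $[-1,1]$. The server's error is thus at most $d(\frac52w_0+\gamma)+\gamma\le4dw_0$.

Assume the claim at the start of phase $p$. Then the uploads are decoded correctly. Since $\tilde e_{i,a}$ lies in the range of $V_a$,
$$\tilde e_{i,a}^\top(\hat\theta_a-\theta_a)=Z_{i,a}+\sum_jf_{j,a}\,\tilde e_{i,a}^\top V_a^\dagger\tilde e_{j,a}\,(e_{j,a}-\tilde e_{j,a})^\top\theta_a .$$
By Cauchy–Schwarz, the last sum has absolute value at most $\sigma_i\gamma(\sum_jf_{j,a})^{1/2}\le\sigma_i$. Rounding, and replacing $\tilde e_{i,a}$ by $e_{i,a}$, add at most $2g_p$. So $|c_{i,a}-\rho_{i,a}|\le u_i^{p+1}$, and the download is also decoded correctly. ∎

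### B.2 The Regret

Suppose a client's checkpoints up to and including $k+1$ have not failed. Then its optimal arms are still active, and every active arm has gap at most $4w_{k+1}$. Before the first checkpoint this bound is trivial, because gaps are at most 2.

For the checkpoints used, $q_k\le2q_{k+1}$ and $q_k\le2^{1-k}\tau_0$. Up to its first failed checkpoint, or to the end of phase 0 if none fails, the client therefore incurs regret at most
$$\sum_k4Kq_kw_{k+1}+12K\tau_0w_0=O(K\sqrt{\Gamma\tau_0}).$$
Summed over clients, this is $O(\sqrt{\Gamma KMT})$.

Outside the bad event, Lemma 2 and $\|x_{i,a}\|\le1$ show that optimal arms are never dropped. They also show that arms pulled in phase $p\ge1$ have gap at most $4u_i^p$. By (1) and $m_{p-1}=m_p^{3/2}$, that phase has regret
$$O\Big(K\tau_p\sqrt{\Gamma dM/\tau_{p-1}}\Big)=O\Big(m_p^{-1/4}\sqrt{\Gamma dKMT}\Big).$$
Since $m_{P-j}>2^{(3/2)^{j-1}}$ for $1\le j\le P$, we have $\sum_pm_p^{-1/4}=O(1)$.

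On the bad event we use the fact that active sets only shrink. A client with no failed checkpoint incurs at most $4w_0T$ further regret. A client whose first failure is at checkpoint $k$ incurs at most $4w_{k+1}T\le4w_0T\sqrt{(k+2)2^{k+1}}$. The expected total of these terms is at most
$$4Mw_0T\Big(O(1/M)+M^{-3}\sum_{k\ge0}e^{-k}\sqrt{(k+2)2^{k+1}}\Big)=O(w_0T)=O(\sqrt{\Gamma KMT}).$$
This proves the regret bound.

### B.3 The Communication Cost

Take a grid of spacing at most $\gamma/\sqrt d$ on each face of $[-1,1]^d$ and project it radially. This gives a $\gamma$-net of the sphere whose points can be named with $(d-1)\log_2(1/\gamma)+O(d\log d)$ bits. As $d\le M$, the directions cost $\mathsf C^\star+O(MKd\log M)$.

At most $dK$ references are sent in full. Each takes at most $\frac12\log_2T+O(1)$ bits, because $w_0\ge T^{-1/2}$. The other setup messages take $O(MK)$ bits.

In phase $p$, put $\omega_i=(u_i^p+u_i^{p+1})/g_p\ge2$. The ratio of radius to grid spacing is at most $\sqrt{k_{i,a}}\,\omega_i+\beta$ for an upload, and equals $\omega_i$ for a download. Since $\sum_ak_{i,a}\le2K$, link $i$ carries $O(K\log(\Gamma\omega_i))$ bits.

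By (1) and the value of $u_i^0$, the average of the $\omega_i$ is $O(d\sqrt{\Gamma m_p})$. By concavity, the phase costs $O(MK\log(d\Gamma m_p))$. Finally, $\sum_p\log m_p\le3\log M$ and $P+1=O(\log\log(4M))$. All phases together therefore cost $O(MKd\log(MK))$. ∎

## Appendix C: Lower Bound Analysis

### C.1 Detecting a Shift

Let $n\ge1$ and $Q=[-n^{-1/2},n^{-1/2}]^n$. Draw $z$ and $\zeta$ uniformly from $Q$ and $h$ uniformly from $[7,8]$, all independently. For $s\in\mathbb R$, let $\mu_s$ be the law of
$$X=(z,\alpha),\qquad Y=(\zeta,h),\qquad\text{where }\alpha=h-z^\top\zeta+s.$$
Write $\mathbb E_s$ for expectation with inputs drawn from $\mu_s$. The law of $Y$ does not depend on $s$. Since $|z^\top\zeta|\le1$, we have $\alpha\in[6+s,9+s]$.

Let $\nu$ be the product of the uniform probability on $Q$ and Lebesgue measure on $\mathbb R$.

For $\Lambda>0$, let $\phi$ be the de la Vallée Poussin kernel. Its Fourier transform equals 1 on $[-\Lambda,\Lambda]$, vanishes outside $[-2\Lambda,2\Lambda]$, and is linear in between. It is twice one Fejér kernel minus another, so $\|\phi\|_1\le3$. Bernstein's inequality then gives $\|\phi'\|_1\le6\Lambda$.

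**Lemma 3.** *Let $f,g\in L^2(\nu)$ be complex valued, with $g$ supported on $Q\times[7,8]$. Put $J(s)=\mathbb E_s[f(X)g(Y)]$. Then for all $s$,*
$$|J(s)-(J*\phi)(s)|\le\kappa\|f\|_2\|g\|_2,\qquad\kappa=\Big(\frac{\pi n}{2\Lambda}\Big)^{n/2}.$$

*Proof.* Let hats denote Fourier transforms in the last coordinate. Parseval's identity in $h$ gives
$$J(s)=\frac1{2\pi}\int e^{\mathrm i\lambda s}j(\lambda)\,d\lambda,\qquad j(\lambda)=\mathbb E_{z,\zeta}\big[\hat f(z,\lambda)\,e^{-\mathrm i\lambda z^\top\zeta}\,\hat g(\zeta,-\lambda)\big].$$
By Plancherel's theorem, the kernel $e^{-\mathrm i\lambda z^\top\zeta}$ has operator norm $(2\pi/|\lambda|)^{n/2}$ on $L^2(\mathbb R^n)$. The volume of $Q$ is $(4/n)^{n/2}$. With norms taken under the uniform probability on $Q$, it follows that
$$|j(\lambda)|\le\Big(\frac{\pi n}{2|\lambda|}\Big)^{n/2}\|\hat f(\cdot,\lambda)\|\,\|\hat g(\cdot,-\lambda)\|.$$
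Passing from $J$ to $J-J*\phi$ multiplies $j$ by $1-\hat\phi$. This factor lies in $[0,1]$ and vanishes for $|\lambda|\le\Lambda$. Cauchy–Schwarz and Plancherel in $\lambda$ finish the proof. ∎

The next lemma bounds how well a protocol can tell the sign of a small shift. Its information cost is measured only when there is no shift.

**Lemma 4.** *Let $0<\epsilon\le\frac18$ and $\Delta>0$, and suppose*
$$b:=n\log_2\frac{\epsilon^3}{10^4n\Delta}>0.$$
*Consider a protocol on inputs $X\in Q\times[5.5,9.5]$ and $Y\in Q\times[7,8]$ in which Alice outputs $F_+,F_-\ge0$ with $F_++F_-\le1$. Let $\mathcal I$ be its information cost under $\mu_0$. Then*
$$\mathbb E_{20\Delta}F_++\mathbb E_{-20\Delta}F_-\ \ge\ \mathbb E_0[F_++F_-]-\frac{\mathcal I+4}{b}-2\epsilon .$$

*Proof.* Since $b>0$, we have $20\Delta\le\frac12$, so the shifted inputs are admissible. The inequality is preserved by averaging over the public coins, so we fix them. Extend $A_\xi$, $A_\xi^{F_\pm}$ and $B_\xi$ by zero outside the input domains.

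*Step 1: the information density has product form.* Let $\chi$ be the density of $X$ under $\mu_0$ with respect to $\nu$. Define
$$\bar A_\xi(y)=\mathbb E_0[A_\xi(X)\mid Y=y],\qquad\bar B_\xi(x)=\chi(x)\,\mathbb E_0[B_\xi(Y)\mid X=x].$$
Then
$$\int A_\xi\bar B_\xi\,d\nu=\int B_\xi\bar A_\xi\,d\nu=\mathbb P_0(\Pi=\xi).\tag{2}$$
Put $u_\xi(x)=A_\xi(x)/\bar B_\xi(x)$ and $v_\xi(y)=B_\xi(y)/\bar A_\xi(y)$. Each is defined where its numerator and denominator are positive. Under $\mu_0$ both are almost surely defined at $(\Pi,X,Y)$, and
$$\log_2\big(u_\Pi(X)v_\Pi(Y)\big)=\log_2\frac{\mathbb P(\Pi\mid X,Y)}{\mathbb P_0(\Pi\mid Y)}+\log_2\frac{\mathbb P(\Pi\mid X,Y)}{\mathbb P_0(\Pi\mid X)}+\log_2\frac1{\chi(X)}.$$

The means of the first two terms add up to $\mathcal I$. Each such term $\iota$ satisfies $\mathbb E_02^{-\iota}\le1$. Its negative part therefore has mean at most $\mathbb E_0\log_2(1+2^{-\iota})\le1$, by Jensen's inequality.

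For the third term, $\mathbb E_0[1/\chi(X)]\le\nu(Q\times[6,9])=3$. Its positive part therefore has mean at most $\log_2(1+3)=2$. With $W=2^b$, Markov's inequality now gives
$$\mathbb P_0\big(u_\Pi(X)v_\Pi(Y)>W\big)\le(\mathcal I+4)/b.\tag{3}$$

*Step 2: a truncation that is a mixture of products.* Let $\psi_\xi(x,y)=\min\{1,W/(u_\xi(x)v_\xi(y))\}$, and let it be zero where a ratio is undefined. For $F\in\{F_+,F_-\}$, put
$$G_\xi(s)=\mathbb E_s\big[A^F_\xi(X)B_\xi(Y)\psi_\xi(X,Y)\big].$$
Let $Z$ be a Cauchy variable of scale $\frac12$, so that $\mathbb Ee^{\mathrm iZt}=e^{-|t|/2}$. For every $w>0$,
$$\min\{1,W/w\}=\sqrt{W/w}\;e^{-|\ln(w/W)|/2}=\sqrt{W/w}\;\mathbb E\,(w/W)^{\mathrm iZ}.$$
Hence $A^F_\xi(x)B_\xi(y)\psi_\xi(x,y)=\sqrt W\,\mathbb E_Z[f_Z(x)g_Z(y)]$, where
$$f_Z=W^{-\mathrm iZ}A_\xi^F\,u_\xi^{-1/2+\mathrm iZ},\qquad g_Z=B_\xi\,v_\xi^{-1/2+\mathrm iZ},$$
both set to zero where undefined.

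We have $|f_Z|^2\le A_\xi\bar B_\xi$ and $|g_Z|^2\le B_\xi\bar A_\xi$. By (2), $\|f_Z\|_2\|g_Z\|_2\le\mathbb P_0(\Pi=\xi)$. Applying Lemma 3 and averaging over $Z$ gives
$$|G_\xi-G_\xi*\phi|\le\kappa\sqrt W\,\mathbb P_0(\Pi=\xi).$$

*Step 3: summing over transcripts.* The function $G=\sum_\xi G_\xi$ takes values in $[0,1]$, so $G*\phi$ is $6\Lambda$-Lipschitz. Also $|G-G*\phi|\le\kappa\sqrt W$. Therefore
$$|G(s)-G(0)|\le2\kappa\sqrt W+6\Lambda|s|.$$
Choose $\Lambda=\epsilon/(240\Delta)$. Then $\kappa^2W=(120\pi\epsilon^2/10^4)^n\le\epsilon^2/16$. For $s=\pm20\Delta$ the right side is thus at most $\epsilon$, and
$$\mathbb E_sF\ge G(s)\ge G(0)-\epsilon=\mathbb E_0[F\,\psi_\Pi(X,Y)]-\epsilon.$$
Add this inequality for $(F_+,20\Delta)$ and for $(F_-,-20\Delta)$. Since $F_++F_-\le1$, removing the factor $\psi_\Pi$ costs at most the probability in (3). ∎

### C.2 Proof of Theorem 2

Set $n=d-1$ and $\Delta=2R/(\epsilon^2MT)$, so that $\Delta\le\frac\epsilon2\sqrt{K/T}$. With $b$ as in Lemma 4,
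$$b-8\ \ge\ n\log_2\frac{\epsilon^5MT}{10^8dR}.\tag{4}$$
We may assume the right side is positive, since otherwise there is nothing to prove.

**The prior.** Each client independently receives a *type*. The type is $0$ with probability $1-\epsilon$. Otherwise it is uniform over the $2K$ pairs $(a,\pm)$. Put $s_{i,a}=\pm20\Delta$ if client $i$ has type $(a,\pm)$, and $s_{i,a}=0$ otherwise.

Draw independent $Y_a=(\zeta_a,h_a)$ uniformly from $Q\times[7,8]$. Given these, draw $X_{i,a}=(z_{i,a},\alpha_{i,a})$ independently from $\mu_{s_{i,a}}(\cdot\mid Y_a)$. Define
$$x_{i,a}=\frac{(z_{i,a},\alpha_{i,a})}{10},\qquad\theta_a=\frac4{h_a}(\zeta_a,1).$$
Assumption 1 holds because $\alpha_{i,a}\in[5.5,9.5]$ and $\|z_{i,a}\|,\|\zeta_a\|\le1$. The means are
$$r_{i,a}=\frac25+\frac{2s_{i,a}}{5h_a}.$$
A shifted arm thus differs from the client's other arms by between $\Delta$ and $\Delta':=8\Delta/7$.

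**A two-party protocol.** Fix a client $i$. Alice holds $X=(X_a)_a$, where $X_a=X_{i,a}$, and Bob holds $Y=(Y_a)_a$.

Bob privately samples the types, features and rewards of all other clients. He simulates those clients and the server, which may use $\theta$. Alice simulates client $i$, but privately draws every reward from $\mathcal N(\frac25,1)$, whatever her input. This is a two-party protocol with transcript $\Pi_i$. When client $i$ has type 0, it reproduces the true process.

Let $N_a$ be the number of Alice's pulls of arm $a$. Let $S_a$ be the sum, over these pulls, of the reward minus $\frac25$. Define
$$D_a=\min\{1,\ \Delta'|S_a|+\Delta'^2N_a/2\},$$
$$F_+=(1-N_a/T)(1-D_a),\qquad F_-=(N_a/T)(1-D_a).$$

Fix an instance in which client $i$ has type $(a,\pm)$, and put $m=r_{i,a}-\frac25$. The true run has density $\exp(mS_a-m^2N_a/2)\ge1-D_a$ with respect to the simulated run. The client's regret is at least $\Delta(T-N_a)$ for sign $+$, and at least $\Delta N_a$ for sign $-$. Its expected regret given its type therefore satisfies
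$$R_{i,a,\pm}\ge\Delta T\;\mathbb E_{a,\pm}F_\pm.\tag{5}$$
Here $\mathbb E_{a,\pm}$ refers to the simulation in which $(X_a,Y_a)\sim\mu_{\pm20\Delta}$ and the other pairs are independent draws from $\mu_0$. Below, $\mathbb E_0$ and $I_0$ refer to type 0, where all pairs are drawn from $\mu_0$.

**Direct sum over arms.** We turn the simulation into a protocol for the single pair $(X_a,Y_a)$. Sample $X_{<a}$ and $Y_{>a}$ publicly from the marginals of $\mu_0$. Alice privately samples $X_{>a}$ given $Y_{>a}$, and Bob privately samples $Y_{<a}$ given $X_{<a}$.

Suppress the conditioning on $\mathcal U$. The information cost of this protocol under $\mu_0$ is
$$\begin{aligned}\mathcal I_{i,a}&=I_0(X_a;\Pi_i\mid X_{<a},Y_{\ge a})+I_0(Y_a;\Pi_i\mid X_{\le a},Y_{>a})\\&\le I_0(X_a;\Pi_i\mid X_{<a},Y)+I_0(Y_a;\Pi_i\mid X,Y_{>a}).\end{aligned}$$
The inequality holds because the added variables are conditionally independent of $X_a$ in the first term and of $Y_a$ in the second. By the chain rule,
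$$\sum_a\mathcal I_{i,a}\le I_0(X;\Pi_i\mid Y)+I_0(Y;\Pi_i\mid X)\le\mathbb E_0|\Pi_i|.\tag{6}$$
Let $\bar{\mathcal I}$ be the average of $\mathcal I_{i,a}$ over all $MK$ pairs. Each client has type 0 with probability $1-\epsilon$, so
$$\mathsf C\ge(1-\epsilon)MK\,\bar{\mathcal I}.\tag{7}$$

**Combining the bounds.** Lemma 4 and (5) give
$$R_{i,a,+}+R_{i,a,-}\ge\Delta T\Big(1-\mathbb E_0D_a-\frac{\mathcal I_{i,a}+4}{b}-2\epsilon\Big).$$
Since $\mathbb E_0S_a^2=\mathbb E_0N_a$ and $\sum_aN_a=T$,
$$\frac1K\sum_a\mathbb E_0D_a\le\Delta'\sqrt{\frac TK}+\frac{\Delta'^2T}{2K}\le\epsilon.$$
Each nonzero type has probability $\epsilon/(2K)$. Summing over clients and types,
$$R\ge\frac{\epsilon MT\Delta}2\Big(1-3\epsilon-\frac{\bar{\mathcal I}+4}b\Big)=\frac R\epsilon\Big(1-3\epsilon-\frac{\bar{\mathcal I}+4}b\Big).\tag{8}$$
Hence $\bar{\mathcal I}\ge(1-4\epsilon)b-4\ge(1-4\epsilon)(b-8)$, where the last step uses $\epsilon\le\frac18$. Together with (4) and (7), this proves the theorem. ∎

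### C.3 Proofs of the Corollaries

*Corollary 1.* The assumptions imply that $M,T\to\infty$, and that eventually $M\ge d$ and $T\ge MK$. Theorem 1 then gives both upper bounds.

For the lower bounds, fix $\epsilon$. Eventually $R\le\epsilon^3M\sqrt{KT}/4$, and Theorem 2 applied with this larger target gives
$$\mathsf C(R)\ge(1-5\epsilon)MK(d-1)\log_2\frac{4\epsilon^2\sqrt T}{10^8d\sqrt K}.$$
In case 1 the logarithm is $(\frac12-o(1))\log_2T$, and we let $\epsilon\to0$. In case 2 we have $d\sqrt K\le T^{1/3}$, so the logarithm is at least $(\frac16-o(1))\log_2T$. ∎

*Corollary 2.* Under our prior, the maps $X\mapsto x_i$ and $Y\mapsto\theta$ are injective. Also, client $i$ has type 0 exactly when all entries of $r_i$ equal $\frac25$. Hence
$$I(x_i;\Pi_i\mid\theta,r_i,\mathcal U)\ge(1-\epsilon)\,I_0(X;\Pi_i\mid Y,\mathcal U).$$
The expected download of client $i$ is at least $(1-\epsilon)I_0(Y;\Pi_i\mid X,\mathcal U)$. By the first inequality in (6), the bound (7) holds with $\mathsf L+\mathsf D$ in place of $\mathsf C$. The rest of the proof is unchanged. ∎

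## Appendix D: Proof of Theorem 3

Set $n=d-2$ and $\Delta=5R/(\epsilon^2MT)$. Then (4) still holds, and we may again assume that its right side is positive.

Draw a single $Y=(\zeta,h)$. Independently for each client, let $s_i=0$ with probability $1-\epsilon$, and $s_i=\pm20\Delta$ with probability $\epsilon/2$ each. Draw $X_i=(z_i,\alpha_i)$ from $\mu_{s_i}(\cdot\mid Y)$, and put
$$\theta=\frac{(\zeta,1,h)}{10},\qquad x_{i,1}=\frac{(z_i,\alpha_i,-1)}{10},\qquad x_{i,a}=-x_{i,1}\quad(a\ge2).$$
Assumption 1 holds. Arm 1 has mean $s_i/100$ and all other arms have mean $-s_i/100$. A shifted client therefore has means $\pm\Delta/5$ and gap $2\Delta/5$.

Use the simulation of Appendix C.2, with Alice drawing her rewards from $\mathcal N(0,1)$. Let $S$ be the sum of her rewards from arm 1 minus the sum of her other rewards. The true run has density at least $1-D$ with respect to the simulated run, where
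$$D=\min\{1,\ \Delta|S|/5+\Delta^2T/50\}.$$
Since $\mathbb E_0S^2=T$ and $\Delta\sqrt T/5\le\epsilon/4$, we have $\mathbb E_0D\le\epsilon$.

Apply Lemma 4 directly, with $F_+=(1-N_1/T)(1-D)$ and $F_-=(N_1/T)(1-D)$. Let $\bar{\mathcal I}$ be the average over clients of the information cost under $\mu_0$. Then
$$R\ge\frac\epsilon2\cdot\frac{2\Delta}5\,MT\Big(1-3\epsilon-\frac{\bar{\mathcal I}+4}b\Big)=\frac R\epsilon\Big(1-3\epsilon-\frac{\bar{\mathcal I}+4}b\Big).$$
As after (8), this gives $\bar{\mathcal I}\ge(1-4\epsilon)(b-8)$. Finally, $\mathsf C\ge(1-\epsilon)M\bar{\mathcal I}$, and (4) completes the proof. ∎

## References

- Ahmed, M., Cheung, T.-M., Hatami, H., and Sareen, K. (2024). Communication complexity and discrepancy of halfplanes. *SoCG*.
- Amani, S., Lattimore, T., György, A., and Yang, L. F. (2023). Distributed contextual linear bandits with minimax optimal communication cost. *ICML*. arXiv:2205.13170.
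- Audibert, J.-Y. and Bubeck, S. (2009). Minimax policies for adversarial and stochastic bandits. *COLT*.
- Auer, P. and Ortner, R. (2010). UCB revisited: Improved regret bounds for the stochastic multi-armed bandit problem. *Periodica Mathematica Hungarica*.
- Awerbuch, B. and Kleinberg, R. (2008). Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*.
- Bar-Yossef, Z., Jayram, T. S., Kumar, R., and Sivakumar, D. (2004). An information statistics approach to data stream and communication complexity. *Journal of Computer and System Sciences*.
- Barak, B., Braverman, M., Chen, X., and Rao, A. (2013). How to compress interactive communication. *SIAM Journal on Computing*.
- Braverman, M. and Weinstein, O. (2016). A discrepancy lower bound for information complexity. *Algorithmica*. arXiv:1112.2000.
- Gao, Z., Han, Y., Ren, Z., and Zhou, Z. (2019). Batched multi-armed bandits problem. *NeurIPS*.
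- Ghadiri, M., Lee, Y. T., Padmanabhan, S., Swartworth, W., Woodruff, D., and Ye, G. (2024). Improving the bit complexity of communication for distributed convex optimization. *STOC*. arXiv:2403.19146.
- Hatami, H., Hosseini, K., and Lovett, S. (2022). Sign-rank vs. discrepancy. *Theory of Computing*, 18(19).
- Huang, R., Wu, W., Yang, J., and Shen, C. (2021). Federated linear contextual bandits. *NeurIPS*. arXiv:2110.14177.
- Mayekar, P., Suresh, A. T., and Tyagi, H. (2021). Wyner–Ziv estimators: Efficient distributed mean estimation with side-information. *AISTATS*.
- Salgia, S. and Zhao, Q. (2023). Distributed linear bandits under communication constraints. *ICML*. arXiv:2211.02212.
- Sherstov, A. A. (2026). Optimal XOR lemmas for information complexity. arXiv:2611.30432.
- Wang, K. (2026). Arm elimination is optimal for linear bandits. arXiv:2612.23457.
- Wang, Y., Hu, J., Chen, X., and Wang, L. (2020). Distributed bandit learning: Near-optimal regret with efficient communication. *ICLR*. arXiv:1904.06309.
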